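# A Spectral Law for Block-$k$ Stationary Points in Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-$k$ stationary points form a hierarchy of optimality conditions for binary and sparse optimization, running from coordinate-wise optimality to global optimality. However, the hierarchy does not say how much objective value its $k$-th level gains. In this paper, we show that the answer is spectral. For a convex quadratic with Hessian eigenvalues $\sigma_i$ and diagonal entries at most one, the worst gap between a binary block-$k$ stationary point and the global optimum has order $\sum_i\min(\sigma_i,n/k)$ for all $k\le n/100$. The upper bound holds for smooth convex losses and arbitrary separable penalties with bounded domain. In addition, random working sets approach this accuracy at a global linear rate without strong convexity, whereas greedy working sets can fail to reach it. Finally, under a sparsity constraint, $r$ outlying eigenvalues of any size become harmless once $k$ has order $\kappa^2r$ and the sparsity is relaxed by a factor of order $\kappa^2$. Here $\kappa$ is the condition number without the outliers. Both orders are necessary when $k$ is at most half the sparsity.

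## 1 Introduction

We study composite problems of the form
$$\min_{x\in\mathbb R^n}\;F(x)\triangleq f(x)+h(x),\tag{1}$$
where $f$ is convex and differentiable. The optimal value is denoted by $F^*$. Three choices of $h$ are of particular interest:

- $h_{\rm binary}$, the indicator function of $\{-1,1\}^n$;
- $h_{\rm sparse}$, the sum of $\lambda\|x\|_0$ and the indicator function of $[-\rho,\rho]^n$;
- $h_{\text{sparse-c}}$, the indicator function of $\{x:\|x\|_0\le s\}$.

Yuan, Shen and Zheng (2017) solve (1) by repeatedly optimizing $k$ coordinates globally. They call a point *block-$k$ stationary* if no such step improves it, and they show that these conditions become stronger as $k$ grows. Their experiments show large gains on ill-conditioned designs. We ask: **how much objective value does the $k$-th level guarantee, and which property of $f$ determines it?** Four lines of earlier work bear on this question.

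**Optimality Hierarchies.** Beck and Eldar (2013), Yuan et al. (2017, 2020) and Hazimeh and Mazumder (2020) compare stationarity conditions by inclusion. The rates of Yuan et al. are measured against a stationary point rather than $F^*$. For binary quadratics with Hessian eigenvalues $\sigma_1\ge\dots\ge\sigma_n\ge0$, standard convexity arguments bound the gap by $2n\sigma_1$ at a fixed point of the proximal gradient method, and by $2\sum_i\sigma_i$ at a block-1 stationary point. We know of no earlier bound that describes how $k$ interacts with the spectrum.

**Condition Number Guarantees.** To match the best $s^*$-sparse solution, hard thresholding and single swaps use sparsity $O(\tilde\kappa^2s^*)$, where $\tilde\kappa$ is a restricted condition number (Shalev-Shwartz et al., 2010; Jain et al., 2014). Axiotis and Sviridenko (2021) show that this is tight for a swap method, and achieve $O(\tilde\kappa s^*)$ by adaptive regularization. One sufficiently large eigenvalue makes all these bounds vacuous. Kelner et al. (2023) handle outlying eigenvalues for Gaussian designs with a specially designed estimator.

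**Spectral Guarantees for Other Methods.** For smooth unconstrained problems, suitably sampled blocks remove the top eigenvalues from the convergence rate (Rodomanov and Kropotov, 2020; Mutný et al., 2020). For separable nonconvex problems, low rank bounds the gap of the convex relaxation (Aubin and Ekeland, 1976; Askari et al., 2022). Neither result concerns local optima of (1).

**Rounding and Thinning.** Our rounding lemma is a version of iterated rounding with controlled variance (Beck and Fiala, 1981; Bansal, 2019). Carrell et al. (2025) give spectral bounds for thinning a fully available data set, and Smirnov and Vershynin (2025) thin random samples to reduce their discrepancy. For random working sets, we need a spectral bound without logarithmic losses when only $k$ sampled coordinates are available.

This paper makes three contributions. **(i)** For separable $h$, we prove that level $k$ *caps* the spectrum at height of order $n/k$, and we give matching examples (Theorems 1 and 2). **(ii)** For $h_{\text{sparse-c}}$, we determine up to constants when level $k$ *removes* the outlying eigenvalues (Theorems 3 and 4). **(iii)** We prove that random working sets reach the capped bound at a linear rate, and that greedy working sets need not reach it (Theorem 5 and Proposition 1).

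## 2 The Hybrid Algorithm

This section recalls the method of Yuan et al. (2017) and states our assumptions. We write $\circ$ for the entrywise product and $\mathbf 1_S$ for the indicator vector of $S$. Throughout, $1\le k\le n$.

> **Algorithm 1.** Fix $\theta\ge0$ and a feasible $x^0$. For $t=0,1,\dots$:
>
> (S1) Choose a working set $B$.
>
> (S2) Let $x^{t+1}$ minimize $F(z)+\frac\theta2\|z-x^t\|^2$ over all $z$ that agree with $x^t$ outside $B$.

**• Working sets.** The *random strategy* draws a fresh uniform $k$-subset at each step. The *greedy strategy* ranks coordinates by the effect of changing each one alone. For binary problems it takes the best $k/2$ coordinates of each sign.

**• Separable problems.** These are treated under the following assumption.

**Assumption 1.** We have $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is proper and lower semicontinuous, with domain in an interval of length $\Delta$. There is a matrix $M\succeq0$ with diagonal entries at most $\tau>0$ such that
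$$f(z)\le f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12(z-x)^TM(z-x)\qquad\forall x,z.$$

Thus $\Delta=2$ for $h_{\rm binary}$ and $\Delta=2\rho$ for $h_{\rm sparse}$. With $\sigma_1\ge\dots\ge\sigma_n$ the eigenvalues of $M$, we define the *capped trace*
$$\Phi(C)\triangleq\sum_{i=1}^n\min(\sigma_i,C).$$

**• Sparsity constrained problems.** Here $f(x)=\frac12\|Ax-b\|^2$, and we compare with vectors of sparsity $s^*$.

**Assumption 2.** There are $L\ge\mu>0$ and an integer $1\le r\le s^*$ such that, for every index set $\Omega$ with $|\Omega|\le s+s^*$:

1. $\|Az\|^2\ge\mu\|z\|^2$ for all $z$ supported on $\Omega$;
2. the columns $A_i$, $i\in\Omega$, lie within distance $\sqrt L$ of some subspace of dimension at most $r$.

We set $\kappa\triangleq L/\mu$. The second condition holds if $A_\Omega^TA_\Omega$ has at most $r$ eigenvalues above $L$, as the span of the top $r$ left singular vectors shows. The size of those eigenvalues is unrestricted.

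## 3 Optimality Analysis

This section bounds the objective value at every block-$k$ stationary point.

**Definition 1** (Yuan et al., 2017). A feasible $\bar x$ is *block-$k$ stationary* if $F(\bar x)\le F(z)$ whenever $\|z-\bar x\|_0\le k$.

Our approach is to move a small fraction of the way toward a better point, and then round this move to one that changes $k$ coordinates. We need two lemmas.

**Lemma 1 (Rounding).** Let $V$ have columns $v_1,\dots,v_m$, let $P$ be an orthogonal projection of rank at most $r$, and put $\beta_i\triangleq\|(I-P)v_i\|^2$. Let $w\in[0,1]^m$ and $\epsilon>0$.

**(i)** Given $j$ linear forms, there is a finitely supported random $\xi\in[0,1]^m$ with mean $w$ such that each form takes the same value at $\xi$ and $w$, at most $(1+1/\epsilon)(r+j)$ entries of $\xi$ are fractional, and
$$\mathbb E\|V(\xi-w)\|^2\le(1+\epsilon)\sum_i\beta_iw_i(1-w_i).$$

**(ii)** If $r\ge1$ and all $\|v_i\|^2\le\nu$, there is a random $\xi\in\{0,1\}^m$ with mean $w$ such that $\sum_i\xi_i\le\lceil\sum_iw_i\rceil$ and
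$$\mathbb E\|V(\xi-w)\|^2\le(1+\epsilon)\Big(\sum_i\beta_iw_i+\frac{r\nu}\epsilon\Big).$$

*Proof.* **(i)** Start at $\xi=w$. Suppose that $q>(1+1/\epsilon)(r+j)$ entries are fractional. Let $\mathcal D$ be the space of vectors supported on these entries and annihilated by $PV$ and by the $j$ forms. Then $\dim\mathcal D\ge q-r-j>q/(1+\epsilon)$. We claim that some nonzero $\delta\in\mathcal D$ satisfies
$$\|V\delta\|^2\le(1+\epsilon)\sum_i\beta_i\delta_i^2.\tag{2}$$

For $\delta\in\mathcal D$, put $u_i=\sqrt{\beta_i}\,\delta_i$. Then $V\delta=Wu$, where the $q$ columns of $W$ are $(I-P)v_i/\sqrt{\beta_i}$, or zero if $\beta_i=0$. If some nonzero $\delta$ has $u=0$, then (2) holds. Otherwise the vectors $u$ form a space of dimension $\dim\mathcal D$. Since $\|W\|_F^2\le q$, some member of an orthonormal basis of this space has $\|Wu\|^2\le q/\dim\mathcal D<1+\epsilon$. This proves the claim.

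Now move $\xi$ to one of the two endpoints of $(\xi+\mathbb R\delta)\cap[0,1]^m$, with probabilities that preserve its mean. At least one more entry becomes integral, so repeating this step terminates. Martingale increments are orthogonal, and therefore (2) gives
$$\mathbb E\|V(\xi-w)\|^2\le(1+\epsilon)\sum_i\beta_i\operatorname{Var}(\xi_i).$$
Finally, $\operatorname{Var}(\xi_i)\le w_i(1-w_i)$.

**(ii)** Apply (i) with the form $\sum_i\xi_i$. This leaves $q\le2r(1+\epsilon)/\epsilon$ fractional entries. Continue with directions $e_i-e_{i'}$ while two fractional entries remain, and with $e_i$ if only one remains. The sum can change only in that last step, where it is rounded to an adjacent integer.

These directions satisfy $\|V\delta\|^2\le2\nu\|\delta\|^2$, and the remaining total variance is at most $q/4$. The additional error is at most $\nu q/2\le(1+\epsilon)r\nu/\epsilon$. ∎

**Lemma 2 (Mixing Two Solutions).** Under Assumption 1, let $x,y$ be feasible, $p\in(0,1]$ and $\theta\ge0$. Put $d\triangleq y-x$ and $V\triangleq M^{1/2}\operatorname{diag}(d)$. There is $c\in\mathbb R^n$ such that, for all $\xi\in\{0,1\}^n$,
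$$F(x+\xi\circ d)+\tfrac\theta2\|\xi\circ d\|^2\le(1-p)F(x)+pF(y)+\tfrac12p\theta n\Delta^2+\tfrac12R(\xi),$$
where
$$R(\xi)\triangleq\langle c,\xi-p\mathbf 1\rangle+\|V(\xi-p\mathbf 1)\|^2.$$
Moreover, if $P$ projects onto the top $r$ eigenvectors of $M$, then
$$\|v_i\|^2\le\nu\triangleq\Delta^2\tau,\qquad\sum_i\beta_i\le\Delta^2\sum_{i>r}\sigma_i.\tag{3}$$

*Proof.* Apply the quadratic upper bound at $x+pd$, and use $f(x+pd)\le(1-p)f(x)+pf(y)$. By separability, $h(x+\xi\circ d)$ and $\|\xi\circ d\|^2$ are affine in $\xi\in\{0,1\}^n$. Since $\|d\|^2\le n\Delta^2$, the inequality follows with
$$c_i=2\big[d_i\nabla_if(x+pd)+h_i(y_i)-h_i(x_i)\big]+\theta d_i^2.$$
The bounds (3) follow from $|d_i|\le\Delta$. ∎

**Theorem 1 (Spectral Bound for Separable Problems).** Under Assumption 1, every block-$k$ stationary point satisfies, for every $\epsilon>0$,
$$F(\bar x)-F^*\le(1+\epsilon)\,\frac{\Delta^2}2\,\Phi\Big(\frac{n\tau}{\epsilon k}\Big).$$

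*Proof.* Use Lemma 2 with $x=\bar x$, $y$ optimal and $\theta=0$. If a random $\xi\in\{0,1\}^n$ has mean $p\mathbf 1$ and at most $k$ ones, stationarity gives
$$F(\bar x)-F^*\le\frac1{2p}\,\mathbb E\|V(\xi-p\mathbf 1)\|^2.\tag{4}$$
Let $r$ be the number of eigenvalues above $C\triangleq n\tau/(\epsilon k)$.

If $r=0$, take $p=1/n$ and let $\xi$ be a uniformly random coordinate vector. The right side of (4) is at most $\frac12\sum_i\|v_i\|^2\le\frac{\Delta^2}2\Phi(C)$.

If $r\ge1$, take $p=k/n$ and apply Lemma 1(ii) to $w=p\mathbf 1$. By (3), the right side of (4) is at most
$$(1+\epsilon)\frac{\Delta^2}2\Big(\sum_{i>r}\sigma_i+rC\Big)=(1+\epsilon)\frac{\Delta^2}2\Phi(C).\qquad∎$$

**Remarks:** If $M$ has rank $r$, letting $\epsilon\to\infty$ gives $F(\bar x)-F^*\le\Delta^2\tau rn/(2k)$. The next theorem shows that the eigenvalues below the cap can indeed be paid for in full. It is proved in Appendix A.

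**Theorem 2 (Tightness for a Prescribed Spectrum).** Let $0<\epsilon\le1/10$, $\tau>0$ and $k\le\epsilon^2n$. Let $\sigma_1\ge\dots\ge\sigma_n=0$ satisfy $\sum_i\sigma_i\le\epsilon n\tau$. There is a quadratic $f$ whose Hessian has exactly these eigenvalues and diagonal entries at most $3\tau$, such that (1) with $h_{\rm binary}$ has a block-$k$ stationary point with
$$F(\bar x)-F^*\ge(1-8\epsilon)\cdot2\,\Phi\Big(\frac{\epsilon^2n\tau}k\Big).$$
The same holds for $h_{\rm sparse}$ with $\lambda$ sufficiently large, with the factor $2$ replaced by $\rho^2/2$.

**Remarks:** For binary problems $\Delta^2/2=2$, so the two theorems have the same leading factor. Their caps differ by a factor depending only on $\epsilon$. The condition $\sigma_n=0$ is a normalization in the binary case, because $\|x\|^2$ is constant on $\{-1,1\}^n$.

**Corollary 1 (The Spectral Law).** Let $\sigma_1\ge\dots\ge\sigma_n\ge0$, $\sum_i\sigma_i\le n\tau$ and $k\le n/100$. Consider all binary convex quadratic problems whose Hessian has diagonal entries at most $\tau$ and $i$-th eigenvalue at most $\sigma_i$ for each $i$. The supremum $G_k$ of $F(\bar x)-F^*$ over their block-$k$ stationary points satisfies
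$$\tfrac1{800}\,\Phi(n\tau/k)\le G_k\le4\,\Phi(n\tau/k).$$

*Proof.* For the upper bound, take $\epsilon=1$ in Theorem 1. For the lower bound, apply Theorem 2 with $\epsilon=1/10$, with $\tau/3$ in place of $\tau$, and with spectrum $(\sigma_1/30,\dots,\sigma_{n-1}/30,0)$. Since $n\ge100$, the gap is at least $\frac{0.4\cdot0.99}{300}\Phi(n\tau/k)$. ∎

**Some Examples.** Table 1 evaluates the law for $\tau=1$. Raising $k$ helps in the worst case only to the extent that the trace is carried by large eigenvalues.

| Eigenvalue bounds | Block-1 | Block-$k$ |
|---|---|---|
| $\sigma_i=1$ | $n$ | $n$ |
| $\sigma_i=n/r$ for $i\le r$, zero otherwise | $n$ | $n\min(1,r/k)$ |
| $\sigma_i\asymp n\,i^{-a}$, fixed $a>1$ | $n$ | $n\,k^{-(1-1/a)}$ |
| $\sigma_i=n\,2^{-i}$ | $n$ | $n\log(2k)/k$ |

*Table 1: Order of the worst gap for $k\le n/100$.*

Under a sparsity constraint the coordinates are unbounded, and we obtain a guarantee with no additive error.

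**Theorem 3 (Removal of Outlying Eigenvalues).** Let $h=h_{\text{sparse-c}}$ and let Assumption 2 hold. If
$$s\ge2200\,\kappa^2s^*\qquad\text{and}\qquad k\ge1100\,\kappa^2r,$$
then every block-$k$ stationary point satisfies $f(\bar x)\le f(y)$ for all $y$ with $\|y\|_0\le s^*$.

*Proof.* Suppose that $f(y)<f(\bar x)$, and let $S\triangleq\operatorname{supp}\bar x$. If $|S|<s$, every one-coordinate move is feasible, so $\nabla f(\bar x)=0$. This contradicts convexity, and hence $|S|=s$. Put $T\triangleq\operatorname{supp}y\setminus S$, $d\triangleq y-\bar x$ and $\mathcal E\triangleq\|Ad\|^2$. Then
$$\langle\nabla f(\bar x),d\rangle<-\mathcal E/2,\qquad L\|d\|^2\le\kappa\mathcal E.\tag{5}$$

*Step 1: a sparse descent move.* Let $p\triangleq1056\kappa^2r/s$, so that $p\le1$ and $ps^*\le r$. Let $P$ project onto the subspace given by Assumption 2 for $\Omega=S\cup T$. Apply Lemma 1(i) with $\epsilon=1$ and $w=p\mathbf 1$ to the vectors $d_iA_i$, $i\in\Omega$, preserving the sums over $S$ and over $T$.

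At most $2(r+2)\le6r$ entries of $\xi$ are fractional. Thus $z\triangleq\xi\circ d/(6\kappa)$ has at most $ps+6r$ nonzeros in $S$ and at most $7r$ in $T$. We have
$$\mathbb Ef(\bar x+z)-f(\bar x)\overset{(a)}<-\frac{p\mathcal E}{12\kappa}+\frac{p^2\mathcal E+2pL\|d\|^2}{72\kappa^2}\overset{(b)}\le-\frac{p\mathcal E}{24\kappa}=-\frac{44\kappa r\mathcal E}s,$$
where step (a) uses (5) and $\beta_i\le Ld_i^2$, and step (b) uses (5) and $p\le\kappa$. Fix an outcome $z$ with $f(\bar x+z)-f(\bar x)<-44\kappa r\mathcal E/s$.

*Step 2: restoring feasibility.* At least $s-s^*-ps-6r\ge s/2$ indices of $S$ lie outside the supports of both $y$ and $z$. On these indices $d_i=-\bar x_i$. Let $W$ consist of the $22r$ of them with smallest $|\bar x_i|$. Then $\|\bar x_W\|^2\le44r\|d\|^2/s$.

Apply Lemma 1(i) with $\epsilon=1$ and $w=\frac12\mathbf 1$ to the vectors $\bar x_iA_i$, $i\in W$, preserving the sum. The resulting $\xi'$ has sum $11r$ and at most $4r$ fractional entries. Hence at least $7r$ of its entries equal one.

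Let $z'\triangleq(\mathbf 1-2\xi')\circ\bar x$ on $W$, and $z'\triangleq0$ elsewhere. This move cancels at least $7r$ nonzeros, so $\bar x+z+z'$ is feasible. Since $\mathbb Ez'=0$,
$$\mathbb Ef(\bar x+z+z')-f(\bar x+z)=\tfrac12\mathbb E\|Az'\|^2\le L\|\bar x_W\|^2\le\frac{44\kappa r\mathcal E}s.$$
Some outcome therefore improves strictly on $\bar x$. It changes at most $ps+35r\le k$ coordinates, a contradiction. ∎

**Remarks:** If $b=Ay$ with $\|y\|_0\le s^*$, the theorem and Assumption 2 show that $y$ is the only block-$k$ stationary point.

For comparison with earlier guarantees, let $A^TA=Q_0+KUU^T$, where $\mu I\preceq Q_0\preceq LI$ and $U$ has rank $r$. The restricted condition numbers of Section 1 tend to infinity with $K$, while Theorem 3 does not depend on $K$. The next result, proved in Appendix B, shows that both of its hypotheses have the right order.

**Theorem 4 (Necessity of Both Conditions).** Let $L\ge\mu>0$, $1\le r\le s^*$, $n\ge s+s^*$ and $k\le s/2$. Suppose that
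$$s\le\kappa^2s^*/400\qquad\text{or}\qquad k\le\kappa^2r/400.$$
Then some instance satisfying Assumption 2 has a block-$k$ stationary point $\bar x$ and an $s^*$-sparse $y$ with $f(y)<f(\bar x)$.

**Remarks:** One might expect $O(r)$ coordinates to be enough to cancel $r$ directions. In fact a single outlier already forces $k$ to have order $\kappa^2$, however large $s$ is.

## 4 Convergence Analysis

Checking block-$k$ stationarity directly takes $\binom nk$ subproblems. This section shows that about $n/k$ random subproblems, times a logarithm, give a guarantee of the same order as Theorem 1.

The difficulty is that the rounding must now stay inside the sampled working set. The sampling error along the top eigenvectors has to be cancelled by reweighting the sample itself. The following lemma, proved in Appendix C, does this with bounded weights.

**Lemma 3 (Reweighting a Sample).** Let $(X_g,\gamma_g)$, $g=1,\dots,k$, be independent, finitely supported pairs, each consisting of a vector with $\|X_g\|^2\le\nu$ and a scalar. Let $P$ be a fixed orthogonal projection of rank at most $r$. Then
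$$\mathbb E\min_{\omega\in[0,2]^k}\Big[\sum_g(\omega_g\gamma_g-\mathbb E\gamma_g)+\Big\|\sum_g(\omega_gX_g-\mathbb EX_g)\Big\|^2\Big]\le15\sum_g\mathbb E\|(I-P)X_g\|^2+200\,r\nu.$$

**Theorem 5 (Global Linear Rate).** Under Assumption 1, suppose that every working set of Algorithm 1 contains a fresh uniformly random $k$-subset. Then, for all $0<\epsilon\le1$ and $t\ge0$,
$$\mathbb EF(x^t)-F^*\le\Big(1-\frac{\epsilon k}{60n}\Big)^t\big(F(x^0)-F^*\big)+\frac{\Delta^2}2\Big[(1+\epsilon)\,\Phi\Big(\frac{120\,n\tau}{\epsilon^2k}\Big)+\theta n\Big].$$

*Proof.* Define
$$N\triangleq\lceil n/k\rceil,\qquad\alpha\triangleq\frac\epsilon{30},\qquad p\triangleq\frac\alpha N,\qquad C\triangleq\frac{120n\tau}{\epsilon^2k}.$$
Then $p\ge\epsilon k/(60n)$ and $2\tau/\epsilon\le pC$. Condition on the history up to $x^t$, and use Lemma 2 with $x=x^t$ and $y$ optimal. Let $B$ be the random $k$-subset, and let $R_B$ be the minimum of $R$ over binary vectors supported on $B$. We will prove
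$$\mathbb ER_B\le(1+\epsilon)\,p\,\Delta^2\,\Phi(C).\tag{6}$$

*Step 1: independent draws.* Partition the indices uniformly at random into $k$ groups of sizes $\lfloor n/k\rfloor$ or $N$. Pad each group to size $N$, if necessary, with a dummy index having $v_i=0$ and $c_i=0$. Draw one index uniformly and independently from each group.

Put the drawn indices in $B$, replacing each dummy by a uniform true member of its group. By symmetry, $B$ is a uniform $k$-subset. From now on we condition on the partition.

Let $r$ be the number of eigenvalues above $C$, and take $P$ as in Lemma 2. Let $(X_g,\hat c_g,\hat\beta_g)$ be the values of $(v_i,c_i,\beta_i)$ at the index drawn from group $g$, before replacement. Write $X$ for the matrix with columns $X_g$. Then
$$\alpha\sum_g\mathbb EX_g=pV\mathbf 1,\qquad\alpha\sum_g\mathbb E\hat c_g=p\langle c,\mathbf 1\rangle,\qquad\alpha\sum_g\mathbb E\hat\beta_g=p\sum_i\beta_i.$$
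Moreover, for every $\xi\in\{0,1\}^k$,
$$R_B\le\hat R(\xi)\triangleq\langle\hat c,\xi\rangle-p\langle c,\mathbf 1\rangle+\|X\xi-pV\mathbf 1\|^2.$$

If $r=0$, take the $\xi_g$ to be independent Bernoulli variables of mean $\alpha$, independent of the draws. Then $\mathbb E\hat R(\xi)\le\alpha\sum_g\mathbb E\|X_g\|^2\le p\Delta^2\Phi(C)$, which proves (6).

*Step 2: rounding and reweighting.* Let $r\ge1$, and put $\gamma_g\triangleq(\hat c_g+(1+\epsilon/2)\hat\beta_g)/\alpha$. For each sample and each $\omega\in[0,2]^k$, Lemma 1(ii) with parameter $\epsilon/2$ and $w=\alpha\omega$ gives
$$\begin{aligned}R_B&\le\hat R(\alpha\omega)+(1+\tfrac\epsilon2)\Big(\alpha\langle\hat\beta,\omega\rangle+\frac{2r\nu}\epsilon\Big)\\&=\alpha^2\Big[\sum_g(\omega_g\gamma_g-\mathbb E\gamma_g)+\Big\|\sum_g(\omega_gX_g-\mathbb EX_g)\Big\|^2\Big]+(1+\tfrac\epsilon2)\Big(p\sum_i\beta_i+\frac{2r\nu}\epsilon\Big).\end{aligned}$$
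Minimizing over $\omega$ and taking expectations, we obtain
$$\begin{aligned}\mathbb ER_B&\overset{(a)}\le\big(1+\tfrac\epsilon2+15\alpha\big)\,p\sum_i\beta_i+\big(200\alpha^2+1+\tfrac2\epsilon\big)r\nu\\&\overset{(b)}\le(1+\epsilon)\Big(p\sum_i\beta_i+\frac{2r\nu}\epsilon\Big)\\&\overset{(c)}\le(1+\epsilon)\,p\Delta^2\Big(\sum_{i>r}\sigma_i+rC\Big),\end{aligned}$$
where step (a) uses Lemma 3, step (b) uses $\alpha=\epsilon/30$ and $\epsilon\le1$, and step (c) uses (3) and $2\tau/\epsilon\le pC$. This is (6).

*Step 3: the recursion.* By (S2), Lemma 2 and (6),
$$\mathbb EF(x^{t+1})-F^*\le(1-p)\big(\mathbb EF(x^t)-F^*\big)+p\,\frac{\Delta^2}2\big[(1+\epsilon)\Phi(C)+\theta n\big].$$
Iterating this inequality proves the theorem. ∎

**Remarks:** The comparison is with the global optimum, from any feasible starting point. The theorem also covers mixed random and greedy working sets.

For a binary problem with $M$ of rank $r$, expected accuracy $\delta n\tau$ is reached with $k=O(r/\delta)$ and $\theta=O(\delta\tau)$. Each iteration then examines $2^{O(r/\delta)}$ candidates, independently of $n$.

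## 5 Additional Discussions

### 5.1 When the working set is purely greedy

Yuan et al. (2017) observed that greedy working sets tend to give worse solutions than random ones. In the worst case, greedy selection loses the entire spectral gain.

**Proposition 1.** Let $4\mid n$, and let $k\le n/2$ be even. There is a binary convex quadratic problem, with a Hessian of rank one and unit diagonal, on which the greedy strategy has a fixed point with gap at least $n/2$.

*Proof.* Split the indices into halves $U$ and $U'$. Choose $\bar x\in\{-1,1\}^n$ with $n/4$ entries of each sign in each half. Let $a_i=-\bar x_i$ on $U$ and $a_i=\bar x_i$ on $U'$, and set
$$f(x)\triangleq\tfrac12\langle a,x-\bar x\rangle^2+\tfrac12\sum_{i\in U}\bar x_i(x_i-\bar x_i).$$
Flipping a set $S$ of coordinates of $\bar x$ changes $f$ by
$$2\big(|S\cap U|-|S\cap U'|\big)^2-|S\cap U|.$$
A single flip costs $1$ in $U$ and $2$ in $U'$, so the greedy working set lies in $U$. Every nonempty flip inside $U$ increases $f$, and the algorithm never moves. Flipping all coordinates decreases $f$ by $n/2$. ∎

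On this instance, block-$k$ stationary points have gap at most $2n/k$, and the random strategy reaches expected gap $O(n/k+\theta n)$.

### 5.2 Scope of the results

Our results describe the block-$k$ hierarchy and Algorithm 1. They do not assert that this algorithm outperforms convex relaxation followed by rounding. The numerical constants are not optimized. The lower bounds leave open the ranges $k>n/100$ in Corollary 1 and $k>s/2$ in Theorem 4. Theorem 5 requires separability, so it gives no rate for $h_{\text{sparse-c}}$.

## 6 Conclusions

We have quantified the block-$k$ hierarchy in terms of the Hessian spectrum. For separable problems, level $k$ caps the eigenvalues at height of order $n\tau/k$, and random working sets attain this guarantee at a linear rate. For sparsity constrained least squares, blocks of order $\kappa^2r$ remove the effect of $r$ arbitrarily large eigenvalues. Both descriptions have matching lower bounds.

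## Appendix

Appendices A, B and C prove Theorem 2, Theorem 4 and Lemma 3, respectively.

## A Lower Bound for Separable Problems

*Proof of Theorem 2.* Put
$$q\triangleq\lceil\epsilon n\rceil,\qquad m\triangleq n-3q,\qquad\ell\triangleq\lceil\epsilon^2n/k\rceil.$$
Since $\epsilon^2n\ge k\ge1$, we have $m\ge(1-4\epsilon)n$ and $\ell k\le2\epsilon q$. For $j\le m$, define
$$\mu_j\triangleq\min(\sigma_j,\ell\tau),\qquad n_j\triangleq\max(1,\lceil\mu_j/\tau\rceil)\le\ell,\qquad w_j\triangleq\mu_j/n_j\le\tau.$$
Then $\sum_jn_j\le m+q$. We can therefore partition the indices into sets $I_1,\dots,I_m,J,Z$ with $|I_j|=n_j$, $|J|\ge q$ and $|Z|=q$. Let $D$ be the complement of $Z$.

*Step 1: the Hessian.* Define
$$\pi\triangleq\frac{\mathbf 1_J/\sqrt{|J|}+\mathbf 1_D/\sqrt{|D|}}{\sqrt{|J|}+\sqrt{|D|}}.$$
This is a probability vector on $D$ with entries at most $1/\sqrt{|J||D|}\le1/q$. On every $I_j$ its entries equal $\|\pi\|^2/2$. Expanding inner products shows that the vectors $(\mathbf 1_{I_j}-n_j\pi)/\sqrt{n_j}$ are orthonormal and orthogonal to $\mathbf 1_D$.

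Let $o_1,\dots,o_q$ be the orthonormal discrete cosine basis on $Z$. Its squared entries are at most $2/q$. Since $\sigma_j>\ell\tau$ is possible only for $j\le q$, we may define
$$u_j\triangleq\sqrt{w_j}\,(\mathbf 1_{I_j}-n_j\pi)+\sqrt{\sigma_j-\mu_j}\;o_j\qquad(j\le m),$$
omitting the second term for $j>q$. These vectors are mutually orthogonal, orthogonal to $\mathbf 1_D$, and have $\|u_j\|^2=\sigma_j$.

Extend them to $u_1,\dots,u_{n-1}$ with the same three properties, and let $Q\triangleq\sum_{j<n}u_ju_j^T$. Then $Q$ has the prescribed spectrum, and $Q\mathbf 1_D=0$.

*Step 2: the diagonal.* The terms with $j>m$ contribute at most $\sigma_{m+1}\le\epsilon n\tau/m\le\tau$ to each diagonal entry. For $i\in Z$, the terms with $j\le m$ contribute at most $(2/q)\sum_j\sigma_j\le2\tau$. For $i\in D$, they contribute at most
$$\tau+\sum_{j\le m}\frac{w_jn_j^2}{q^2}\le\tau+\frac{\ell\,\epsilon n\tau}{q^2}\le2\tau.$$
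Hence $Q_{ii}\le3\tau$.

*Step 3: the linear term.* Let $c_i=(1-2\epsilon)^2w_j$ on $I_j$, $c_i=0$ on $J$, and $c_i=-\sum_j\sigma_j$ on $Z$. Put $\varphi(z)\triangleq z^TQz-\langle c,z\rangle$. We claim that $\varphi(\mathbf 1_S)\ge0$ whenever $|S|\le k$.

If $S$ meets $Z$, then $\langle c,\mathbf 1_S\rangle\le0$ and the claim holds. Otherwise $0\le n_j\langle\pi,\mathbf 1_S\rangle\le\ell k/q\le2\epsilon$. Since $|S\cap I_j|$ is a nonnegative integer,
$$\mathbf 1_S^TQ\mathbf 1_S\ge\sum_{j\le m}w_j\big(|S\cap I_j|-n_j\langle\pi,\mathbf 1_S\rangle\big)^2\ge(1-2\epsilon)^2\sum_{j\le m}w_j|S\cap I_j|=\langle c,\mathbf 1_S\rangle.$$
This proves the claim. On the other hand,
$$-\varphi(\mathbf 1_D)=(1-2\epsilon)^2\sum_{j\le m}\mu_j\ge(1-2\epsilon)^2\,\frac mn\,\Phi(\ell\tau)\ge(1-8\epsilon)\,\Phi(\epsilon^2n\tau/k).$$

*Step 4: the two problems.* For $h_{\rm binary}$, take $f(x)=2\varphi((x+\mathbf 1)/2)$ and $\bar x=-\mathbf 1$. The Hessian is $Q$, and Step 3 gives both stationarity and the gap.

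For $h_{\rm sparse}$, take $f(x)=\frac{\rho^2}2\varphi(x/\rho)-\frac\lambda\rho\sum_ix_i$, which also has Hessian $Q$. On the box,
$$F(x)=\frac{\rho^2}2\varphi(x/\rho)+\frac\lambda\rho\,\|x-\rho\mathbf 1_{\operatorname{supp}x}\|_1.$$
Once $\lambda/\rho$ exceeds the $\ell_1$-Lipschitz constant of the first term on the box, we have $F(x)\ge F(\rho\mathbf 1_{\operatorname{supp}x})$. Step 3 then shows that $\bar x=0$ is block-$k$ stationary, and comparison with $\rho\mathbf 1_D$ gives the gap. ∎

## B Lower Bound for Sparsity Constrained Problems

*Proof of Theorem 4.* Choose disjoint sets $S,T$ with $|S|=s$. Under the first hypothesis, take $|T|=s^*$ and $K=0$. Otherwise take $|T|=r$ and $K=160\mu^2rs/L$. Define
$$u\triangleq\frac{\mathbf 1_S}{\sqrt s},\qquad v\triangleq\frac{\mathbf 1_T}{\sqrt{|T|}},\qquad w\triangleq\frac{v-u}{\sqrt2},$$
$$\Pi\triangleq\operatorname{diag}(\mathbf 1_T)-vv^T+\tfrac12(u+v)(u+v)^T,\qquad Q\triangleq LI-(L-\mu)ww^T+K\Pi.$$
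The matrix $\Pi$ is an orthogonal projection of rank $|T|$ with $\Pi w=0$. Hence $Q\succeq\mu I$, and $Q$ has at most $r$ eigenvalues above $L$. Thus $A=Q^{1/2}$ satisfies Assumption 2.

Let $\bar x=u$. As $A$ is invertible, we can choose $b$ so that
$$f(\bar x+z)-f(\bar x)=-2\mu\langle v,z\rangle+\tfrac12z^TQz.$$
The $s^*$-sparse point $y=v$ has $f(y)-f(\bar x)=-\mu$.

Now let $\|z\|_0\le k$ with $\bar x+z$ feasible. Put $\alpha\triangleq\langle v,z\rangle$ and $\gamma\triangleq\langle u,z\rangle$. Since $|\gamma|\le\sqrt{k/s}\,\|z_S\|$ and $|\alpha|\le\|z_T\|$, we have
$$\langle w,z\rangle^2\le\tfrac12(1+k/s)\|z\|^2\le\tfrac34\|z\|^2.$$
To prove stationarity, it therefore suffices to show that
$$2\mu|\alpha|\le\frac L8\|z\|^2+\frac K2\|\Pi z\|^2.\tag{7}$$

Let $m\triangleq\|z_T\|_0$. If $m=0$, then $\alpha=0$. Otherwise feasibility forces $z$ to cancel at least $m$ entries of $\bar x$. Together with the Cauchy–Schwarz inequality, this gives
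$$\|z_S\|^2\ge\frac ms,\qquad\alpha^2\le\frac m{|T|}\|z_T\|^2.$$

**(i)** If $s\le\kappa^2s^*/400$, then $|\alpha|\le\sqrt{s/s^*}\,\|z_S\|\|z_T\|\le\kappa\|z\|^2/40$, and (7) follows.

**(ii)** Otherwise $k\le\kappa^2r/400$. We use
$$\|\Pi z\|^2=\big(\|z_T\|^2-\alpha^2\big)+\tfrac12(\alpha+\gamma)^2.$$
If $m<r$, the first term is at least $\alpha^2/r$. If $m=r$, then $|\gamma|\le\sqrt{k/r}\,\|z_S\|^2\le\kappa\|z\|^2/20$ and $|\alpha+\gamma|\le\sqrt2\|\Pi z\|$. In both cases $|\alpha|\le\sqrt{2r}\,\|\Pi z\|+\kappa\|z\|^2/20$, so
$$2\mu|\alpha|\le\frac K2\|\Pi z\|^2+\frac{4\mu^2r}K+\frac L{10}\|z\|^2.$$
Since $4\mu^2r/K=L/(40s)\le L\|z\|^2/40$, we obtain (7). ∎

## C Reweighting a Random Sample

We use the symmetrization with a negative offset of Liang et al. (2015), together with two standard facts.

**Contraction** (Meir and Zhang, 2003). Let $\eta_g$ be independent uniform signs. If $|\phi_g(z)-\phi_g(z')|\le|\psi_g(z)-\psi_g(z')|$ for all $g,z,z'$, then for any function $G$,
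$$\mathbb E\sup_z\Big[G+\sum_g\eta_g\phi_g\Big]\le\mathbb E\sup_z\Big[G+\sum_g\eta_g\psi_g\Big].$$
This follows one sign at a time from the identity
$$2\,\mathbb E\sup_z[G+\eta\phi]=\sup_{z,z'}\big[G(z)+G(z')+|\phi(z)-\phi(z')|\big].$$

**Gaussian Poincaré inequality.** If $\zeta\sim\mathcal N(0,a^2I)$ and $H$ is a Lipschitz map, then
$$\mathbb E\|H(\zeta)-\mathbb EH(\zeta)\|^2\le a^2\,\mathbb E\|\nabla H(\zeta)\|_F^2.$$

*Proof of Lemma 3.* Denote the left side by $\mathcal V$.

*Step 1: duality.* Put $u_g(z)\triangleq\gamma_g+\langle X_g,z\rangle$. We have $\|e\|^2=\sup_z[\langle z,e\rangle-\|z\|^2/4]$ and $\min_{\omega\in[0,2]}\omega u=u-|u|$. Since $[0,2]^k$ is compact and convex, the minimax theorem gives
$$\mathcal V=\mathbb E\sup_z\Big[\sum_g\big(u_g-|u_g|-\mathbb Eu_g\big)-\tfrac14\|z\|^2\Big].$$
The function $\chi(u)\triangleq u-|u|/2$ is $\frac32$-Lipschitz, and
$$u_g-|u_g|-\mathbb Eu_g=\chi(u_g)-\mathbb E\chi(u_g)-\tfrac12\big(|u_g|+\mathbb E|u_g|\big).$$

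*Step 2: symmetrization.* Let $u'_g$ come from an independent copy of the sample. Let $\zeta\sim\mathcal N(0,a^2I)$ be independent of the sample, with $a^2=9\pi/2$, so that $\mathbb E|\zeta_g|=3$. Then
$$\begin{aligned}\mathcal V&\overset{(a)}\le\mathbb E\sup_z\Big[\sum_g\eta_g\big(\chi(u_g)-\chi(u_g')\big)-\tfrac12\sum_g\big(|u_g|+|u_g'|\big)-\tfrac14\|z\|^2\Big]\\&\overset{(b)}\le\mathbb E\sup_z\Big[2\sum_g\eta_g\chi(u_g)-\sum_g|u_g|-\tfrac14\|z\|^2\Big]\\&\overset{(c)}\le\mathbb E\sup_z\Big[3\sum_g\eta_g\langle X_g,z\rangle-\sum_g|u_g|-\tfrac14\|z\|^2\Big]\\&\overset{(d)}\le\mathbb E\sup_z\Big[\langle X\zeta,z\rangle-\sum_g|u_g|-\tfrac14\|z\|^2\Big].\end{aligned}$$
Step (a) uses Jensen's inequality and the exchangeability of $u_g$ and $u_g'$. Step (b) splits the supremum into two identically distributed halves. Step (c) uses contraction. Step (d) uses Jensen's inequality in the magnitudes $|\zeta_g|$.

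*Step 3: clipping.* Fix the sample. For any $y\in[-1,1]^k$ we have $-|u_g|\le-y_gu_g$, so the last supremum is at most
$$\|X(\zeta-y)\|^2-\langle\gamma,y\rangle.$$
Let $K$ be the orthogonal projection of $\mathbb R^k$ onto the row space of $PX$. Its rank is at most $r$. Choose $y$ by clipping each entry of $K\zeta$ to $[-1,1]$. This is an odd function of $\zeta$, so both $\langle\gamma,y\rangle$ and $H(\zeta)\triangleq X(\zeta-y)$ have mean zero.

Let $D$ be the diagonal matrix indicating the entries with $|(K\zeta)_g|>1$. Almost everywhere,
$$\nabla H=X(I-K)+XDK.$$
The two terms are orthogonal in the Frobenius inner product, because $K(I-K)=0$. Since $PX(I-K)=0$, the first has squared norm at most $\|(I-P)X\|_F^2$. The second has squared norm at most $\nu\operatorname{tr}D\le\nu\|K\zeta\|^2$, whose mean is at most $a^2r\nu$.

The Poincaré inequality now gives
$$\mathbb E_\zeta\|H(\zeta)\|^2\le a^2\|(I-P)X\|_F^2+a^4r\nu.$$
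Since $a^2<15$ and $a^4<200$, averaging over the sample completes the proof. ∎

## References

- A. Askari, A. d'Aspremont and L. El Ghaoui. Approximation bounds for sparse programs. *SIAM J. Math. Data Sci.*, 2022.
- J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.
- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021. arXiv:2006.14571.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.*, 2013.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. *ICML*, 2025. arXiv:2502.12063.
- H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Oper. Res.*, 2020.
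- P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM J. Optim.*, 2020.
- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.
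- G. Yuan, L. Shen and W.-S. Zheng. A hybrid method of combinatorial search and coordinate descent for discrete optimization. arXiv:1706.06493, 2017.
- G. Yuan, L. Shen and W.-S. Zheng. A block decomposition algorithm for sparse optimization. *KDD*, 2020. arXiv:1905.11031.
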